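\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Statistical Query Lower Bounds for\\ Smoothed Agnostic Learning at Every Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
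We study how the complexity of smoothed agnostic learning depends on the amount of label noise. Diakonikolas and Kane proved a Statistical Query (SQ) lower bound for Gaussian halfspaces that nearly matches $L_1$-polynomial regression. On their instances, the best halfspace barely beats random guessing. We determine how much hardness remains when the optimal error is at most $\eta$, for every $\eta$. For origin-centered Gaussian halfspaces, with smoothing $\sigma$, excess error $\eps$ and $\sigma+\eps\ll\eta\le 0.49$, the SQ complexity as a function of the dimension is $d^{\Theta(m)}$, where
\[
m=\frac{\eta^2}{(\sigma+\eps)^2}\cdot\min\left\{1,\ \frac{\log(2+\sigma/\eps)}{\log(\eta/(\sigma+\eps))}\right\}.
\]
Fully polynomial SQ learning is possible exactly when $\eta=O(\sigma+\eps)$. The result is new even without smoothing. Once $\opt\le0.49$, the classical complexity $d^{\Theta(1/\eps^2)}$ drops to $d^{\Theta(1/(\eps^2\log(1/\eps)))}$, and a $(1+\alpha)$-approximation has complexity $d^{\Theta(1/(\alpha^2\log(1/\alpha)))}$ however small the noise rate is. We also show that, at a given noise rate, subgaussian marginals and two-index models are much harder than Gaussian halfspaces. Our hard instances reveal a rough direction for the target and hide a small rotation of it. Our algorithm shows that this is the adversary's best strategy, up to a constant factor in the exponent.
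\end{abstract}

\section{Introduction}\label{sec:intro}

An agnostic learner~\cite{KSS94} receives samples from a distribution $D$ on $\R^d\times\{\pm1\}$. It must find a hypothesis $h$ whose error $\err(h)=\Pr_D[h(x)\ne y]$ is within $\eps$ of $\opt$, the least error in a given class $\mathcal C$. For halfspaces this is hard even under Gaussian marginals, where $L_1$-polynomial regression takes time $d^{O(1/\eps^2)}$~\cite{KKMS08,DKN10} and no Statistical Query algorithm does better~\cite{DKPZ21}. The smoothed model of~\cite{CKK24} weakens the benchmark by evaluating the concepts on randomly perturbed inputs. We state it with the noise rate as an explicit parameter.

\begin{definition}[Smoothed Agnostic Learning at Noise Rate $\eta$]
For $\sigma\ge0$, let
\[
\opt_\sigma=\inf_{f\in\mathcal C}\ \Pr_{(x,y)\sim D,\ z\sim\cN_d}[f(x+\sigma z)\ne y].
\]
Fix a family of marginals on $\R^d$. An \emph{$(\eta,\sigma,\eps)$-learner} for $\mathcal C$ is an algorithm that, for every $D$ with marginal in the family and $\opt_\sigma\le\eta$, outputs with probability at least $2/3$ a hypothesis $h$ with $\err(h)\le\opt_\sigma+\eps$.
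\end{definition}

With no bound on the noise rate, the picture for halfspaces is nearly complete. Koehler and Wu~\cite{KW25} showed that polynomial regression runs in time $d^{\tilde O(1/\sigma^2)\log(1/\eps)}$ under any subgaussian marginal. Diakonikolas and Kane~\cite{DK26} proved an SQ lower bound of $d^{\Omega((\sigma+\eps)^{-2}+\log(1/\eps))}$ under the Gaussian. They also showed that, under the Gaussian, time $d^{O(\log(1/\eps)/\sigma^2)}$ suffices for every concept class. These results suggest three conclusions: polynomial approximation degree governs the problem, the Gaussian is as hard as any subgaussian marginal, and under the Gaussian halfspaces are as hard as any class.

The instances behind these conclusions are extremely noisy. To prove a bound of $d^{\Omega(m)}$, both~\cite{DKPZ21} and~\cite{DK26} use labels that are uncorrelated with all polynomials of degree $m$. This forces $\opt_\sigma\ge1/2-O(m^{-1/2})$. The bounds therefore say little about data on which some halfspace is, say, $99\%$ accurate.

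Low noise is known to help when $\sigma=0$. Error $O(\opt)+\eps$ is achievable in polynomial time~\cite{ABL17,DKS18}, and error $(1+\alpha)\opt+\eps$ in time $d^{\tilde O(1/\alpha^2)}\poly(1/\eps)$~\cite{Dan15}; see~\cite{DKK21} for a proper approximation scheme. The evidence that such schemes are qualitatively optimal~\cite{DKZ20} again comes from instances with $\opt\approx1/2$. This leads to the following question:
\begin{center}
\emph{How much of the hardness of smoothed agnostic learning remains at a given noise rate?}
\end{center}
We answer it for Gaussian halfspaces, up to a constant factor in the exponent of $d$. None of the three conclusions above survives when the noise rate is bounded away from $1/2$.

\paragraph{Statistical Query Model}
An SQ algorithm~\cite{Kea98} accesses $D$ only through the following oracle.

\begin{definition}[\textsc{STAT} Oracle]
On input $q:\R^d\times\{\pm1\}\to[-1,1]$, the oracle $\textsc{STAT}(\tau)$ returns a number within $\tau$ of $\E_D[q(x,y)]$. We call $\tau$ the tolerance.
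\end{definition}

A query can be simulated with $\tilde O(1/\tau^2)$ samples, so our upper bounds also hold for learning from random examples.

\paragraph{Halfspaces}
A halfspace is a function $\sign(w\cdot x-t)$. We write $\cH$ for the class of origin-centered halfspaces, those with $t=0$ and $\|w\|_2=1$. As in~\cite{ABL17,Dan15}, this is our benchmark class.

\subsection{Our Results and Techniques}

It is convenient to measure noise by the width of the slab in which an adversary can afford to erase the labels. Define $R=R(\eta)$ by
\[
\Pr_{G\sim\cN}[|G|\le R]=2\eta .
\]
We always have $R\ge2\eta$, and $R=\Theta(\eta)$ when $\eta\le0.49$.

\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C_0$ such that the following holds. Let $\eta\in(0,1/2)$ and $\sigma,\eps\ge0$ satisfy $0<\sigma+\eps\le\eta/C_0$ and $\eps\le1/2-\eta$. Put
\[
H=\frac{R}{\sigma+\eps},\qquad
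m^*=H^2\min\left\{1,\ \frac{\log(2+\sigma/\eps)}{\log H}\right\},
\]
where $\sigma/0=\infty$. Consider the class $\cH$ under the standard Gaussian marginal.
\begin{enumerate}
\item[(i)] If $d\ge\poly(1/(\sigma+\eps),1/(1-2\eta))$, every SQ $(\eta,\sigma,\eps)$-learner uses $2^{\Omega(\sqrt d)}$ queries or a query of tolerance $d^{-\Omega(m^*)}$.
\item[(ii)] There is an SQ $(\eta,\sigma,\eps)$-learner whose running time and inverse tolerance are at most
\[
d^{O(m^*)}\,\poly(1/\eta)\,2^{\poly(B)},\qquad B=\min\{R/\eps,\ e^{H^2}\}.
\]
Its hypothesis is a halfspace, possibly with a nonzero threshold.
\end{enumerate}
\end{theorem}

The lower bound of~\cite{DK26} sits at the endpoint $\eta=1/2-\eps$, where $R^2=\Theta(\log(1/\eps))$ and $m^*=\Omega((\sigma+\eps)^{-2}+\log(1/\eps))$. Our interest is in the rest of the range. For $\eta\le0.49$ the exponent is nearly quadratic in the noise rate, and it never exceeds $O(\eta^2/\sigma^2)$.

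It was asked in~\cite{DK26} whether time $\poly(d,1/\sigma,1/\eps)$ is possible. For Gaussian halfspaces, Theorem~\ref{thm:main} locates the noise rate at which the answer changes. If $\eta=O(\sigma+\eps)$, then (after enlarging $\eta$ to $C_0(\sigma+\eps)$ if necessary) $H$ and $B$ are constants, and the running time is $\poly(d,1/(\sigma+\eps))$. If $\eta/(\sigma+\eps)$ is unbounded, then so is $m^*\ge H$.

The case $\sigma=0$ concerns the classical agnostic model. Taking $\eta=0.49$ gives the exponent $\Theta(1/(\eps^2\log(1/\eps)))$. So the $d^{\Omega(1/\eps^2)}$ lower bound of~\cite{DKPZ21} cannot be extended to any noise rate bounded away from $1/2$, and exactly one logarithmic factor is lost. We also obtain the optimal exponent for approximation schemes.

\begin{corollary}[Optimal Approximation Scheme]\label{cor:ptas}
Let $\alpha>0$ be sufficiently small and $\delta\in(0,1)$. Under Gaussian marginals and the promise $\opt\le0.49$, error $(1+\alpha)\opt+\delta$ against $\cH$ is achievable in time
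\[
d^{O(1/(\alpha^2\log(1/\alpha)))}\,2^{\poly(1/\alpha)}\,\poly(1/\delta).
\]
The exponent of $d$ is optimal for SQ algorithms, even under the promise $\opt\le\eta$ for any $\eta\in[\delta/\alpha,0.49]$.
\end{corollary}

Our last result shows that low noise helps far less for other marginals and other classes.

\begin{theorem}[Separations]\label{thm:sep}
Let $\sigma>0$ be sufficiently small, $\eta\le1/4$ and $0\le\eps\le\sigma^2\eta$. For all sufficiently large $d$, every SQ $(\eta,\sigma,\eps)$-learner uses $2^{\Omega(\sqrt d)}$ queries or tolerance $d^{-\Omega(m)}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The class is $\cH$, the marginal is a fixed $1$-subgaussian distribution, $\eta\ge e^{-1/(8\sigma^2)}$, and $m=\sigma^{-2}\min\{\log(\eta/\eps),\sigma^{-2}\}$.
\item[(b)] The class consists of majorities of three halfspaces whose normals span a plane, the marginal is Gaussian, $\eta\ge\sqrt\sigma$, and $m=\sigma^{-2}\min\{\log(\eta/\eps),\eta^2\sigma^{-2}\}$.
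\end{enumerate}
\end{theorem}

For example, at $\eta=1/4$ both exponents reach $\Omega(\sigma^{-4})$ as $\eps$ decreases, while the exponent for Gaussian halfspaces stays at $\Theta(\sigma^{-2})$. At $\eta=\Theta(\sigma)$ the first still reaches $\Omega(\sigma^{-4})$, while Gaussian halfspaces are learnable in polynomial time.

\paragraph{Technical Overview}
At low noise the labels reveal the target approximately, so only a correction to it can be hidden. Our instances have clean labels $\sign(x_1)$ outside the slab $|x_1|\le R$. Inside the slab, the labels look uniformly random to an SQ algorithm. They are in fact correlated with a halfspace obtained by rotating $\sign(x_1)$ through an angle of about $s$, towards a hidden direction.

The rotation has a benefit and a cost. Labels that match $m$ moments in the hidden direction can give the rotated halfspace an advantage of about
\[
\frac{s}{\sqrt m}\,e^{-\Theta(m\sigma^2/s^2)}
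\]
inside the slab. Outside the slab, the rotation and the smoothing together cost about
\[
\rho\,e^{-\Theta(R^2/\rho^2)},\qquad\rho^2=s^2+\sigma^2 .
\]
The instance is hard when the benefit exceeds the cost by $\eps$. Up to a constant, $m^*$ is the largest $m$ for which some $s$ achieves this. When $\sigma=0$ the best angle is $s\approx R/\sqrt{\log(R/\eps)}$, which explains the logarithm in Corollary~\ref{cor:ptas}.

The algorithm shows that the same two quantities control every instance. It builds a subspace $V$ outside of which no direction affects the relevant conditional moments of degree at most $m$. Suppose the optimal vector is at distance $s$ from $V$. Averaging out its missing component loses at most the benefit above. What remains is a mixture of parallel halfspaces in $V$, and the best of them beats the mixture by at least the cost above. Earlier averaging arguments~\cite{DKK21,TV26} use only that the best halfspace is as good as the mixture. The strict improvement is what gives the optimal exponent.

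Several of our tools come from earlier work. Hidden-direction SQ lower bounds follow~\cite{DKS17,DKPZ21}, and moment matching conditional on a revealed subspace appears in~\cite{DIKZ25}. Periodic hard instances are used in~\cite{BRST21,DKR23,Tie23,DK26}. The algorithm combines the influence matrix of~\cite{DKK21}, the iterative subspace approximation of~\cite{DIKZ25}, localization~\cite{ABL17,DKS18}, and Fourier truncation~\cite{DKN10,KW25}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\cN_d$ for the standard Gaussian on $\R^d$ and $\cN=\cN_1$. The density and distribution function of $\cN$ are $\phi$ and $\Phi$, and $G,Z$ are independent samples from $\cN$. We often use $2\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$, and $2\Phi(-R)=1-2\eta$. Norms of functions are taken with respect to the marginal, unless the space $L_p(\R)$ is displayed. The projection of $x$ onto a subspace $V$ is $x_V$. A random vector is $1$-subgaussian if $\E[e^{a\cdot x}]\le e^{\|a\|_2^2/2}$ for all $a$. Logarithms are natural, and $C$ denotes universal constants. Running times count operations on real numbers.

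\paragraph{Hermite Analysis}
Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials for $\cN$. Their products $h_\beta$, indexed by multi-indices $\beta$, form an orthonormal basis of $L_2(\cN_d)$ in any orthonormal coordinates. For unit vectors $u,u'$ and $x\sim\cN_d$ we have the standard identities
\begin{equation}\label{eq:hermite}
h_j'=\sqrt j\,h_{j-1},\qquad
\E[h_j(u\cdot x)h_k(u'\cdot x)]=\delta_{jk}(u\cdot u')^j,\qquad
\E[e^{i\xi G}h_j(G)]=e^{-\xi^2/2}\frac{(i\xi)^j}{\sqrt{j!}} .
\end{equation}

\paragraph{Smoothing Operators}
Let $T_\sigma f(x)=\E_{z\sim\cN_d}[f(x+\sigma z)]$ and $\psi_\sigma(t)=\E[\sign(t+\sigma Z)]$. The smoothed error of $f$ is $(1-\E[y\,T_\sigma f(x)])/2$. For the class $\cH$ this gives
\[
1-2\,\opt_\sigma=\sup_{\|w\|_2=1}\E[y\,\psi_\sigma(w\cdot x)].
\]
We have $\E[\psi_\sigma(t+sZ)]=\psi_\rho(t)$ for $\rho^2=\sigma^2+s^2$, and
\begin{equation}\label{eq:fourier}
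\psi_\sigma(t)=\frac2\pi\int_0^\infty e^{-\sigma^2\lambda^2/2}\,\frac{\sin(\lambda t)}{\lambda}\,d\lambda .
\end{equation}
For $\sigma=0$ the integral is improper, and its partial integrals are uniformly bounded.

\paragraph{Analytic Facts}
\begin{fact}\label{fact:norms}
A polynomial $p$ of degree at most $m$ satisfies $\|p\|_2\le3^m\|p\|_1$ under $\cN$.
\end{fact}
\begin{proof}
Combine H\"older's inequality $\|p\|_2^3\le\|p\|_1\|p\|_4^2$ with hypercontractivity, $\|p\|_4\le3^{m/2}\|p\|_2$.
\end{proof}

\begin{fact}\label{fact:clip}
If $\E_D[q^2]\le M$, one call to $\textsc{STAT}(\delta^2/(4M))$ estimates $\E_D[q]$ to within $\delta$.
\end{fact}
\begin{proof}
Clipping $q$ at $\pm2M/\delta$ changes its mean by at most $\delta/2$. Rescale the clipped function and query it.
\end{proof}

\section{Main Results}\label{sec:results}

Section~\ref{ssec:generic} shows that labels planted inside a slab are invisible to SQ algorithms. Section~\ref{ssec:halfspaces} constructs such labels for Gaussian halfspaces, and Section~\ref{ssec:sep} proves the separations.

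\subsection{Generic SQ Lower Bound}\label{ssec:generic}

Write $x=(x_1,x')\in\R\times\R^{d-1}$. Fix a marginal and a set $I\subseteq\R$ with $\Pr[x_1\in I]=2\eta$, such that $x'\sim\cN_{d-1}$ conditional on any value $x_1\in I$. Call $r:\R^2\to[-1,1]$ \emph{$m$-orthogonal} if $\E[r(t,Z)p(Z)]=0$ for all $t$ and all polynomials $p$ of degree at most $m$. For a unit vector $u\in\R^{d-1}$, let $D_u$ have the given marginal and
\begin{equation}\label{eq:labels}
\E[y\mid x]=\begin{cases}\sign(x_1)&\text{if }x_1\notin I,\\ r(x_1,u\cdot x')&\text{if }x_1\in I.\end{cases}
\end{equation}

\begin{theorem}[Generic SQ Lower Bound]\label{thm:generic}
Let $r$ be $m$-orthogonal, $\delta\in(0,1)$ and $d\ge C(m^3+\delta^{-8})$. Suppose an SQ algorithm achieves error at most $\eta-\delta$ on every $D_u$, with probability at least $2/3$. Then it uses $2^{\Omega(\sqrt d)}$ queries or a tolerance smaller than $\tau=2d^{-(m+1)/8}$.
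\end{theorem}

\begin{proof}
We use the standard correlation argument~\cite{BFJ94,Szo09}. Let $D_0$ be given by \eqref{eq:labels} with $r=0$. Every hypothesis has error at least $\eta$ on $D_0$. Put $f_u(x)=\one\{x_1\in I\}\,r(x_1,u\cdot x')$. Conditioning on $x_1$ and applying \eqref{eq:hermite} gives $|\E[f_uf_{u'}]|\le|u\cdot u'|^{m+1}$. By a union bound over random unit vectors, there is a set $U$ of $2^{\Omega(\sqrt d)}$ unit vectors with $|u\cdot u'|\le d^{-1/4}$ for distinct $u,u'\in U$.

For a query $q$, let $q_1(x)=(q(x,1)-q(x,-1))/2$. Then $\E_{D_u}[q]-\E_{D_0}[q]=\E[q_1f_u]$. Let $S$ be the set of $u\in U$ for which this difference exceeds $\tau$ in absolute value. For suitable signs,
\[
\tau^2|S|^2\le\Big\|\sum_{u\in S}\pm f_u\Big\|_2^2\le|S|+\tau^2|S|^2/4 .
\]
Hence $|S|\le d^{(m+1)/4}=2^{o(\sqrt d)}$.

Let the oracle for $D_u$ return $\E_{D_0}[q]$ whenever that answer is valid. Suppose the algorithm makes at most $Q$ queries, all of tolerance at least $\tau$. Fix its random bits, and let $h$ be its output when all answers come from $D_0$. Apply the bound on $|S|$ to its queries and to $y\,h(x)$. For all but $(Q+1)2^{o(\sqrt d)}$ vectors $u\in U$, the algorithm outputs $h$ on $D_u$, and $h$ has error at least $\eta-\tau/2>\eta-\delta$ on $D_u$. Averaging over the random bits and over $u$ shows that $Q=2^{\Omega(\sqrt d)}$.
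\end{proof}

\subsection{Gaussian Halfspaces: Proof of Theorem~\ref{thm:main}(i)}\label{ssec:halfspaces}

Throughout this subsection the marginal is $\cN_d$ and $I=[-R,R]$. The main step is the following.

\begin{proposition}\label{prop:hard}
Let $C_0$ be sufficiently large. Suppose that $0<\sigma+\eps\le2\eta/C_0$ and
\[
\min\{\sigma^2/R,\ 1/2-\eta\}\le\eps\le1/2-\eta .
\]
Then there are an integer $m$ with $\Omega(m^*)\le m\le H^2$ and an $m$-orthogonal function $r$ such that every $D_u$ has $\opt_\sigma\le\eta-2\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\eps<\min\{\sigma^2/R,1/2-\eta\}$, increase $\eps$ to this value, which only makes learning easier. The sum $\sigma+\eps$ at most doubles. Afterwards $\sigma/\eps\ge R/\sigma\ge H$, so $m^*=H^2$ for the new parameters. Thus $m^*$ shrinks by at most a factor of $4$.

Proposition~\ref{prop:hard} now applies. Each $D_u$ satisfies the promise, and a learner must achieve error at most $\eta-\eps$ on it. Apply Theorem~\ref{thm:generic} with $\delta=\eps$.
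\end{proof}

To prove the proposition, we use sinusoids with a small correction.

\begin{lemma}\label{lem:sine}
\begin{enumerate}
\item[(a)] Let $\xi\ge4$ and $m=\lfloor\xi^2/16\rfloor$. There are functions $r_\theta:\R\to[-1,1]$, for $\theta\in\R$, that are orthogonal under $\cN$ to all polynomials of degree at most $m$ and satisfy $|r_\theta(z)-\frac12\sin(\theta+\xi z)|\le e^{-\xi^2/8}$ for all $z$.
\item[(b)] For $\omega\ge2$ and $\sigma\ge0$, we have $\E[\sin(\omega G)\psi_\sigma(G)]\ge e^{-\sigma^2\omega^2/2}/(6\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Note that
\[
e^{-\xi^2}\sum_{j\le m}\frac{\xi^{2j}}{j!}\le2^me^{-\xi^2}\sum_{j\ge0}\frac{(\xi^2/2)^j}{j!}=2^me^{-\xi^2/2}.
\]
By \eqref{eq:hermite}, Cauchy--Schwarz and Fact~\ref{fact:norms}, every real polynomial $p$ of degree at most $m$ satisfies
\[
|\E[e^{i\xi G}p(G)]|\le2^{m/2}e^{-\xi^2/4}\,3^m\|p\|_1\le e^{-\xi^2/8}\|p\|_1 .
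\]
By the Hahn--Banach theorem in $L_1(\cN)$, there are functions $e_1,e_2$, bounded by $e^{-\xi^2/8}$, such that $\cos(\xi z)-e_1(z)$ and $\sin(\xi z)-e_2(z)$ are orthogonal to all such $p$. Take
\[
r_\theta(z)=\tfrac12\big(\sin(\theta+\xi z)-e_1(z)\sin\theta-e_2(z)\cos\theta\big).
\]

(b) By \eqref{eq:fourier}, the expectation equals
\[
\frac1\pi\int_0^\infty\frac{e^{-\sigma^2\lambda^2/2}}{\lambda}\left(e^{-(\lambda-\omega)^2/2}-e^{-(\lambda+\omega)^2/2}\right)d\lambda .
\]
The integrand is nonnegative. Restrict to $\lambda\in[\omega-1,\omega]$ and use $(e^{-1/2}-e^{-9/2})/\pi>1/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The hypotheses give $\eps>0$ and $H\ge C_0\max\{1,R\}$. Set
\[
\ell=\log(2+\sigma/\eps),\quad L=\log(R/\eps),\quad s=\frac{R}{4\sqrt L},\quad
\omega=\frac{\sqrt\ell}{200(\sigma+\eps)},\quad\xi=\omega s .
\]

\emph{Parameter estimates.}
Since $R/\eps=H(1+\sigma/\eps)$, we have $\max\{\ell,\log H\}\le L\le\ell+\log H$. Therefore
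\[
\xi^2=\frac{H^2\ell}{800^2\,L}=\Theta(m^*)\qquad\text{and}\qquad\xi^2\le H^2 .
\]
Also $L\ge R^2/2$. This is clear for $R\le1$, and for $R>1$ it follows from $\eps\le\Phi(-R)\le e^{-R^2/2}$. Hence $s^2\le1/8$.

Next we claim that $L=O(\log H+R^2)$. If $\eps\ge\sigma^2/R$, then $\eps\ge(\sigma+\eps)^2/(4R)$ and $L\le\log(4H^2)$. Otherwise $\eps=\Phi(-R)\ge\phi(R+1)$, and $L=O(1+R^2)$. The claim shows that $H^2/L$ is as large as we wish once $C_0$ is large. So is $H^2\ell/L^2$: either $L\le2\ell$, and it is at least $H^2/(2L)$, or else $L\le2\log H$, and it is $\Omega(H^2/\log^2H)$. As $s/(\sigma+\eps)=H/(4\sqrt L)$, we may assume
\begin{equation}\label{eq:params}
\sigma\le s/2\qquad\text{and}\qquad\xi^2\ge16L\ge16 .
\end{equation}
In particular $\omega\ge2$, $\ 1/\omega\le R/16$, and $Re^{-\xi^2/8}\le\eps$.

\emph{The instance.}
Let $b=\sqrt{1-s^2}$ and $r(t,z)=r_{\omega bt}(z)$, using Lemma~\ref{lem:sine}(a). This function is $m$-orthogonal for $m=\lfloor\xi^2/16\rfloor$. We compare with the unit vector $w=(b,su)$. Put $X=w\cdot x\sim\cN$. Inside the slab, $\E[y\mid x]$ is within $e^{-\xi^2/8}$ of $\frac12\sin(\omega X)$.

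\emph{Outside the slab.}
Let $\rho^2=s^2+\sigma^2$. By \eqref{eq:params}, $b^2/\rho^2\ge1/(2s^2)$. Averaging over $u\cdot x'$ gives
\begin{align}
\E\big[\one\{x_1\notin I\}\,|\sign(x_1)-\psi_\sigma(X)|\big]
&=4\int_R^\infty\phi(t)\,\Phi(-bt/\rho)\,dt\notag\\
&\le\int_R^\infty e^{-t^2/(4s^2)}dt\le\frac{2s^2}{R}e^{-4L}\le\eps .\label{eq:loss}
\end{align}
So this region contributes at least $1-2\eta-\eps$ to $\E[y\,\psi_\sigma(X)]$.

\emph{Inside the slab.}
We have $\sigma^2\omega^2\le\ell$ and $\sigma+\eps\ge\eps e^\ell/2$. Lemma~\ref{lem:sine}(b) gives
\begin{equation}\label{eq:gain}
\E[\sin(\omega X)\psi_\sigma(X)]\ge\frac{200}{12}\cdot\frac{e^{\ell/2}}{\sqrt\ell}\,\eps\ge16\eps .
\end{equation}
Most of this comes from the slab. Indeed, averaging over $u\cdot x'$ and integrating by parts,
\[
\big|\E[\one\{x_1\notin I\}\,\sign(x_1)\sin(\omega X)]\big|
=2e^{-\xi^2/2}\left|\int_R^\infty\phi(t)\sin(\omega bt)\,dt\right|
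\le e^{-\xi^2/2}\,\frac{4\phi(R)}{\omega b}\le\eps .
\]
Together with \eqref{eq:loss}, this shows that the region $x_1\notin I$ contributes at most $2\eps$ to \eqref{eq:gain}. The slab therefore contributes at least $\frac12\cdot14\eps-2\eta e^{-\xi^2/8}\ge6\eps$ to $\E[y\,\psi_\sigma(X)]$.

Adding the two regions, $1-2\,\opt_\sigma\ge1-2\eta+5\eps$.
\end{proof}

\subsection{Subgaussian Marginals and Two-Index Models: Proof of Theorem~\ref{thm:sep}}\label{ssec:sep}

In the previous construction, the clean labels forced the hidden rotation to be small. We now remove that constraint, by changing either the marginal or the concept.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\Delta=\max\{\eps/\eta,e^{-1/(8\sigma^2)}\}$ in case (a), and $\Delta=\max\{\eps/\eta,e^{-\eta^2/(4\sigma^2)}\}$ in case (b). In both cases $\Delta\le\sigma^2$. Set $\xi^2=\log(1/\Delta)/(10\sigma^2)=\Theta(m)$, and let $r(t,z)=r_0(z)$ from Lemma~\ref{lem:sine}. For every $\sigma'\le\sqrt2\sigma$ and all small enough $\sigma$,
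\begin{equation}\label{eq:sepgain}
\E[r_0(G)\psi_{\sigma'}(G)]\ge\frac{e^{-\sigma^2\xi^2}}{12\xi}-e^{-\xi^2/8}
\ge\frac{\Delta^{0.6}}{4\sqrt{\log(1/\Delta)}}-\Delta\ge15\Delta .
\end{equation}
We show in each case that some concept $f$ has $\E_{D_u}[y\,T_\sigma f]\ge1-2\eta+4\eta\Delta$. Then $\opt_\sigma+\eps\le\eta-\eta\Delta$, and Theorem~\ref{thm:generic} with $\delta=\eta\Delta$ finishes the proof.

(a) With probability $2\eta$, let $x_1=0$ and $x'\sim\cN_{d-1}$. Otherwise let $x_1$ be a uniform sign and $x'=0$. This marginal is a mixture of $1$-subgaussian distributions, so it is $1$-subgaussian. Take $I=\{0\}$ and $f(x)=\sign((x_1+u\cdot x')/\sqrt2)$. Since $1-\psi_\sigma(1/\sqrt2)\le e^{-1/(4\sigma^2)}\le\eta\Delta$,
\[
\E[y\,T_\sigma f]=(1-2\eta)\,\psi_\sigma(1/\sqrt2)+2\eta\,\E[r_0(G)\psi_{\sqrt2\sigma}(G)]\ge1-2\eta+29\eta\Delta .
\]

(b) Take $I=[-R,R]$, and let $f$ be the majority of $\sign(x_1-R/2)$, $\sign(x_1+R/2)$ and $\sign(u\cdot x')$. Then $T_\sigma f(x)=F_0(x_1)+F_1(x_1)\psi_\sigma(u\cdot x')$, where
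\[
F_0(t)=\Pr[t+\sigma Z>R/2]-\Pr[t+\sigma Z<-R/2],\qquad F_1(t)=\Pr[|t+\sigma Z|\le R/2].
\]
Both $r_0$ and $\psi_\sigma$ have Gaussian mean zero, so
\[
\E[y\,T_\sigma f]=\E[\one\{x_1\notin I\}\,\sign(x_1)F_0(x_1)]+\E[\one\{x_1\in I\}F_1(x_1)]\cdot\E[r_0(G)\psi_\sigma(G)].
\]
The first term is at least $1-2\eta-e^{-R^2/(8\sigma^2)}\ge1-2\eta-\Delta^2\ge1-2\eta-\eta\Delta$. We have $F_1\ge1/3$ on $[-R/2,R/2]$, an interval of Gaussian mass at least $\eta$. By \eqref{eq:sepgain}, the second term is at least $5\eta\Delta$.
\end{proof}

\section{Matching Upper Bound under the Gaussian Distribution}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:ptas}. Fix $D$ with Gaussian marginal and $\opt_\sigma\le\eta$. By compactness, some unit vector $w$ attains $\opt_\sigma$. We state four lemmas, derive the theorem from them, and then prove them.

The first lemma is a form of the constant-factor guarantee of~\cite{ABL17,DKS18}. We include its short proof to show that statistical queries suffice.

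\begin{lemma}\label{lem:init}
There is an SQ algorithm, with running time and inverse tolerance $\poly(d/\eta)$, that finds a unit vector $w_0$ with $\|w_0-w\|_2\le C_1\eta$ and $\Pr[\sign(w_0\cdot x)\ne y]=O(\eta)$. Here $C_1$ is a universal constant.
\end{lemma}

The second lemma shows that the cost of a rotation is paid on every instance. For a small universal constant $c_0\in(0,1)$, define the increasing function
\[
J(\rho)=c_0\,\rho\,e^{-3R^2/\rho^2},\qquad J(0)=0 .
\]

\begin{lemma}\label{lem:cost}
Let $\|v\|_2\le1$, $0\le\rho\le\sqrt2$ and $A=\sup_t\E[y\,\sign(v\cdot x-t)]$. Then
\[
\E[y\,\psi_\rho(v\cdot x)]\le A\qquad\text{and}\qquad\E[y\,\psi_\rho(v\cdot x)]\le\max\{A,1-2\eta\}-J(\rho).
\]
\end{lemma}

The third lemma will bound the benefit of a rotation.

\begin{lemma}\label{lem:approx}
For $s\in(0,1]$ and an integer $m\ge1$, there is an explicit smooth function $g:\R\to\R$ with
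\[
\E|\psi_\sigma(G)-g(G)|\le\frac{Cs}{\sqrt m}\,e^{-m\sigma^2/(256s^2)} .
\]
Moreover, if we expand $g(a+sz)=\sum_jg_j(a)h_j(z)$ and let $a=\sqrt{1-s^2}\,G$, then
\[
\sum_{j\ge1}\E[g_j(a)^2]\le Cs\sqrt m\qquad\text{and}\qquad\sum_{j>m}\E[g_j(a)^2]\le Cs\,4^{-m}.
\]
\end{lemma}

The last lemma says that no rotation pays off beyond degree $O(m^*)$.

\begin{lemma}\label{lem:numeric}
For every constant $C$ there is a constant $K$ such that, for all $m\ge Km^*$ and all positive $\rho\ge\sigma$,
\[
\frac{C\rho}{\sqrt m}\,e^{-m\sigma^2/(256\rho^2)}+CR\,2^{-m}\le\frac15\max\{\eps,J(\rho)\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m=\lceil Km^*\rceil$ for a large constant $K$, and put
\[
\kappa=\max\{\eps,J(\sigma)\},\qquad\theta=\kappa/(30m).
\]
Then $0<\kappa\le\eta$ and $R/\kappa\le R/\eps$. If $\sigma\le\eps$ then $R/\kappa\le2H$. Otherwise $R/\sigma\le2H$, so $R/\kappa=O(He^{12H^2})$. Since $B\ge H$, both $m$ and $R/\kappa$ are at most $\poly(B)$.

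\emph{The algorithm.}
\begin{enumerate}
\item Compute $w_0$ by Lemma~\ref{lem:init}, and set $V=\mathrm{span}(w_0)$.
\item Choose a $(\kappa/10)$-net $N$ inside the set
\[
\{(v,s)\in V\times[0,1]:\ \|v\|_2^2+s^2=1,\ \ \|v-w_0\|_2^2+s^2\le C_1^2\eta^2\}.
\]
For each $(v,s)\in N$ with $s>0$, take the functions $g_j$ of Lemma~\ref{lem:approx}. For each $1\le j\le m$, estimate the coefficients of the polynomial
\[
q(x_{V^\perp})=\sum_{|\beta|=j}\E_D\big[y\,g_j(v\cdot x)\,h_\beta(x_{V^\perp})\big]\;h_\beta(x_{V^\perp}),
\]
obtaining $\tilde q$ with $\|\tilde q-q\|_2\le\theta/\sqrt m$. If one of the matrices $\E[\nabla\tilde q\,\nabla\tilde q^\top]$ has an eigenvalue larger than $4\theta^2$, add a corresponding eigenvector to $V$ and repeat this step.
\item Consider the two constant hypotheses, together with the halfspaces $\sign(v\cdot x/\|v\|_2-t)$ for which $(v,s)\in N$, $v\ne0$, and $\Phi(t)$ is a multiple of $\kappa/50$. Estimate their errors to within $\kappa/50$ and output the best.
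\end{enumerate}

\emph{Termination.}
By \eqref{eq:hermite}, $\|\partial_u(\tilde q-q)\|_2\le\theta$ for every unit vector $u$. Hence a unit vector $u$ added in Step 2 has $\|\partial_uq\|_2\ge\theta$. When Step 2 stops, every polynomial $q$ it considered satisfies $\|\partial_uq\|_2\le3\theta$ for all unit $u\perp V$.

Let $Y(x)=\E[y\mid x]$, and let $Y^{V,j}$ be the part of its Hermite expansion that has degree exactly $j$ in $x_{V^\perp}$. Define the potential
\[
\Psi(V)=\sum_j\min\{j,m\}\,\|Y^{V,j}\|_2^2\ \ge0 .
\]
Initially $\Psi(V)\le m\,\|Y-\sign(w_0\cdot x)\|_2^2=O(m\eta)$. Suppose a unit vector $u\perp V$ is added, and use coordinates adapted to $V$ and $u$. Consider a basis polynomial of degree $j$ in $x_{V^\perp}$ and degree $i$ in $u\cdot x$. Its weight in $\Psi$ does not increase, and it drops by exactly $i$ if $j\le m$. Thus, for the index $j$ that caused the addition,
\[
\Psi(V)-\Psi(V+\R u)\ge\|\partial_uY^{V,j}\|_2^2\ge\frac{\|\partial_uq\|_2^2}{\E[g_j(v\cdot x)^2]}\ge\frac{\theta^2}{C\eta\sqrt m}.
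\]
The middle step is Cauchy--Schwarz applied to $q=\E_{x_V}[g_j(v\cdot x)Y^{V,j}]$. The last step uses Lemma~\ref{lem:approx} and $s\le C_1\eta$.

So there are $O(m^{3/2}\eta^2/\theta^2)=\poly(B)$ rounds, and each net has size $O(\eta/\kappa)^{\dim V+1}=2^{\poly(B)}$. Each $q$ has at most $d^m$ coefficients, which we estimate using Fact~\ref{fact:clip}. This gives the stated running time and tolerance.

\emph{Correctness.}
Let $V$ be the final subspace, and write $w=w_V+s_0u$ with $s_0\ge0$ and $u\perp V$ a unit vector. (If $V=\R^d$, let $u$ be an extra Gaussian coordinate, independent of $(x,y)$.) Choose $(v,s)\in N$ within $\kappa/10$ of $(w_V,s_0)$. Put
\[
w'=v+su,\qquad\rho=\sqrt{\sigma^2+s^2},\qquad\mu=\max\{\eps,J(\rho)\}\ge\kappa .
\]
Two origin-centered halfspaces disagree with Gaussian probability equal to their angle divided by $\pi$. Applying this to $(w,\sigma)$ and $(w',\sigma)$ gives
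\begin{equation}\label{eq:net}
\E|\psi_\sigma(w\cdot x)-\psi_\sigma(w'\cdot x)|\le\|w-w'\|_2\le\mu/10 .
\end{equation}
We claim that
\begin{equation}\label{eq:benefit}
\E\big[y\,\big(\psi_\sigma(w'\cdot x)-\psi_\rho(v\cdot x)\big)\big]\le3\mu/10 .
\end{equation}
This is trivial if $s=0$, so let $s>0$. Averaging over $u\cdot x$ turns $\psi_\sigma(w'\cdot x)$ into $\psi_\rho(v\cdot x)$, and $g(w'\cdot x)$ into $g_0(v\cdot x)$. The left side of \eqref{eq:benefit} is therefore at most
\[
2\,\E|\psi_\sigma(G)-g(G)|
+\E\Big[y\sum_{j>m}g_j(v\cdot x)h_j(u\cdot x)\Big]
+\sum_{j=1}^m\E[y\,g_j(v\cdot x)h_j(u\cdot x)] .
\]
In the second term we may replace $y$ by $y-\sign(w_0\cdot x)$, since $w_0\in V$. By Cauchy--Schwarz and Lemmas~\ref{lem:init} and~\ref{lem:approx}, that term is $O(\sqrt{\eta s}\,2^{-m})=O(R\,2^{-m})$. As $s\le\rho$, Lemmas~\ref{lem:approx} and~\ref{lem:numeric} bound the sum of the first two terms by $\mu/5$. The $j$-th summand of the third term is $\E[q\,h_j(u\cdot x)]\le\|\partial_uq\|_2\le3\theta$. So the third term is at most $\kappa/10$, which proves \eqref{eq:benefit}.

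By \eqref{eq:net} and \eqref{eq:benefit},
\[
\E[y\,\psi_\rho(v\cdot x)]\ge1-2\,\opt_\sigma-0.4\mu .
\]
Now apply Lemma~\ref{lem:cost}. If $\mu=\eps$, its first inequality gives $(1-A)/2\le\opt_\sigma+0.2\eps$. If $\mu=J(\rho)$, its second inequality gives
\[
\max\{A,1-2\eta\}\ge1-2\,\opt_\sigma+0.6\mu>1-2\eta .
\]
The maximum must then be $A$, so $(1-A)/2\le\opt_\sigma-0.3\mu$. In both cases $(1-A)/2\le\opt_\sigma+\eps-0.3\kappa$. The quantity $(1-A)/2$ is the least error of a threshold function of $v\cdot x$. Rounding the threshold and estimating errors in Step 3 lose at most $3\kappa/50$, so the output has error at most $\opt_\sigma+\eps$.
\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
The halfspace $\sign(w\cdot x)$ has error at most $\eta+\sigma/\pi\le2\eta$. So the error bound follows from the distance bound. We may assume that $\eta$ is below a small constant, since otherwise any $w_0$ works.

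Suppose labels on Gaussian examples disagree with $\sign(a\cdot x)$, where $\|a\|_2=1$, with probability at most $p$. By Cauchy--Schwarz, $\sqrt{\pi/2}\,\E[yx]$ is within $3\sqrt p$ of $a$. Applying this to $D$ gives a unit vector $w_0$ within angle $\pi/4$ of $w$.

Now suppose that $w$ is a positive multiple of $w_0+\lambda b$, where $b\perp w_0$, $\|b\|_2\le1$ and $C\eta\le\lambda\le1$. Reweight $D$ by the density
\[
\lambda^{-1}\exp\big(-(\lambda^{-2}-1)(w_0\cdot x)^2/2\big)\le1/\lambda ,
\]
and divide the $w_0$-coordinate by $\lambda$. The new marginal is $\cN_d$, and the labels disagree with $\sign((w_0+b)\cdot x)$ with probability at most $2\eta/\lambda$. For large $C$, Fact~\ref{fact:clip} lets us find a vector $a$ within $1/20$ of $(w_0+b)/\|w_0+b\|_2$. Define $b'$ by $a/(a\cdot w_0)=w_0+b'$. Since $a\cdot w_0\ge1/\sqrt2-1/20$, we get $\|b'-b\|_2\le1/5$. Hence the angle between $w_0+\lambda b'$ and $w$ has tangent at most $\lambda/2$. Replace $w_0$ by the normalization of $w_0+\lambda b'$, and halve $\lambda$. After $O(\log(1/\eta))$ rounds, $\lambda<C\eta$.
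\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The case $\rho=0$ is immediate, so let $\rho>0$. Put $\Gamma(t)=\E[y\,\sign(v\cdot x-t)]$. Then $\E[y\,\psi_\rho(v\cdot x)]=\E[\Gamma(\rho Z)]\le A$. For $t>0$, the thresholds $t$ and $-t$ give opposite predictions when $|v\cdot x|<t$. Hence
\[
\tfrac12\big(\Gamma(t)+\Gamma(-t)\big)\le\Pr[|v\cdot x|\ge t]\le2\Phi(-t).
\]
Let $A'=\max\{A,1-2\eta\}\ge2\Phi(-R)$. By the symmetry of $Z$,
\[
\E[\Gamma(\rho Z)]\le\E\big[\min\{A',2\Phi(-\rho|Z|)\}\big]\le A'-2\,\E\big[\big(\Phi(-R)-\Phi(-\rho|Z|)\big)_+\big].
\]
On the event $Z\ge R/\rho+1$, the positive part is at least $\rho\,\phi(R+\rho)$. This event has probability at least $\phi(R/\rho+2)$. For $\rho\le\sqrt2$, the product of the two is
\[
\Omega\big(\rho\,e^{-R^2}e^{-R^2/\rho^2}\big)=\Omega\big(\rho\,e^{-3R^2/\rho^2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
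Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $W=\sqrt m/(8s)$ and
\[
g(t)=\frac2\pi\int_0^\infty\chi(\lambda/W)\,e^{-\sigma^2\lambda^2/2}\,\frac{\sin(\lambda t)}{\lambda}\,d\lambda .
\]
Let $F(t)=(\psi_\sigma-g)(t/W)$ and $\varsigma=\sigma W$. By \eqref{eq:fourier}, the Fourier transform of $F$ is a constant multiple of $\zeta(\lambda)=(1-\chi(\lambda))e^{-\varsigma^2\lambda^2/2}/\lambda$. This function vanishes on $[-1,1]$, and elsewhere
\[
|\zeta(\lambda)|+|\zeta'(\lambda)|\le\frac{C(1+\varsigma^2\lambda^2)e^{-\varsigma^2\lambda^2/2}}{|\lambda|}\le\frac{Ce^{-\varsigma^2/4}}{|\lambda|}.
\]
By Cauchy--Schwarz and Plancherel,
\[
\|F\|_{L_1(\R)}\le C\,\|(1+|t|)F\|_{L_2(\R)}\le C\big(\|\zeta\|_{L_2(\R)}+\|\zeta'\|_{L_2(\R)}\big)\le Ce^{-\varsigma^2/4}.
\]
Since $\E|\psi_\sigma(G)-g(G)|\le\|F\|_{L_1(\R)}/W$, the first claim follows.

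For $k\ge1$, the Fourier transform of $g^{(k)}$ is supported on $[-2W,2W]$ and bounded by $C|\lambda|^{k-1}$. So $\E[g^{(k)}(G)^2]\le C(2W)^{2k-1}$. Differentiating the expansion $k$ times in $z$ and using \eqref{eq:hermite},
\[
\sum_{j\ge k}\E[g_j(a)^2]\le\frac{s^{2k}\,\E[g^{(k)}(G)^2]}{k!}\le\frac{Cs\,(\sqrt m/4)^{2k-1}}{k!}.
\]
Take $k=1$ and $k=m$, and use $m!\ge(m/e)^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:numeric}]
Let $\ell=\log(2+\sigma/\eps)$. We bound each of the two terms by $\max\{\eps,J(\rho)\}/10$, for large $K$.

\emph{Case 1: $\ell\ge\log H$.} Here $\sigma\ge\eps$, so $R/\sigma\le2H$ and $m\ge KH^2\ge KR^2/(4\sigma^2)$. The first term is at most $CK^{-1/2}\rho\,e^{-KR^2/(1024\rho^2)}\le J(\rho)/10$. The second is at most
\[
2CH\sigma\,2^{-KH^2}\le c_0\,\sigma e^{-12H^2}/10\le J(\sigma)/10\le J(\rho)/10 .
\]

\emph{Case 2: $\ell<\log H$.} Here $R/\eps\le H^2$ and $m\ge KH^2\ell/\log H\ge KH$. The second term is at most $C\eps H^22^{-KH}\le\eps/10$. For the first term, suppose that $R^2/\rho^2\le(\log H)/6$. Then $e^{-3R^2/\rho^2}\ge H^{-1/2}\ge\sqrt{K/m}$, so $C\rho/\sqrt m\le J(\rho)/10$. Otherwise $m/\rho^2\ge K\ell/(6(\sigma+\eps)^2)$, and the first term is at most
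\[
\frac{3C(\sigma+\eps)}{\sqrt K}\exp\left(-\frac{K\ell\,\sigma^2}{1536\,(\sigma+\eps)^2}\right).
\]
If $\sigma\le\eps$, this is at most $\eps/10$. If $\sigma>\eps$, the exponential is at most $e^{-\ell}\le\eps/(\sigma+\eps)$, and the same bound holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ptas}]
For each $\eta=0.49\cdot2^{-i}\ge\delta/4$ with $i\ge0$, run the learner with $\sigma=0$ and $\eps=\alpha\eta/2$, stopping it at its time bound. In every run, $H$ and $B$ are $\Theta(1/\alpha)$. The smallest such $\eta$ with $\eta\ge\opt$ is at most $\max\{2\,\opt,\delta/2\}$, so that run has error at most $(1+\alpha)\opt+\delta/2$. Select the best output using queries of tolerance $\delta/4$.

Conversely, if $\delta\le\alpha\eta$, any such approximation scheme is an $(\eta,0,2\alpha\eta)$-learner, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\section{Conclusions}

We determined the SQ exponent of smoothed agnostic learning for origin-centered Gaussian halfspaces, jointly in the noise rate, the smoothing and the excess error. Several questions remain. Our algorithm is optimal only in its dependence on $d$: the factor $2^{\poly(B)}$ is doubly exponential in $H^2$ when $\eps$ is very small, and we do not know whether it can be removed. For halfspaces far from the origin, the exponent may also depend on the bias of the labels, which we have not studied. Finally, Theorem~\ref{thm:sep} shows that concept classes with nearly the same worst-case exponent can behave very differently at low noise. Where do intersections of halfspaces fall between its two examples and Gaussian halfspaces?

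\begin{thebibliography}{KKMS08}

\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.

\bibitem[BFJ$^+$94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem[CKK$^+$24]{CKK24} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In \emph{COLT}, 2024.

\bibitem[Dan15]{Dan15} A.~Daniely. A PTAS for agnostically learning halfspaces. In \emph{COLT}, 2015.

\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

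\bibitem[DK26]{DK26} I.~Diakonikolas and D.~M.~Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

\bibitem[DKK$^+$21]{DKK21} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In \emph{COLT}, 2021.

\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~M.~Kane, and J.~Nelson. Bounded independence fools degree-2 threshold functions. In \emph{FOCS}, 2010.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. In \emph{COLT}, 2021.

\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~M.~Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

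\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.

\bibitem[DKZ20]{DKZ20} I.~Diakonikolas, D.~M.~Kane, and N.~Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. In \emph{NeurIPS}, 2020.

\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J.~Comput.}, 2008.

\bibitem[KSS94]{KSS94} M.~Kearns, R.~Schapire, and L.~Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.

\bibitem[KW25]{KW25} F.~Koehler and B.~Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.

\bibitem[Sz\"o09]{Szo09} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. In \emph{ALT}, 2009.

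\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.

\bibitem[TV26]{TV26} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

\end{thebibliography}

\end{document}
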